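# Equality of the derivative and coderivative criteria at subregular points of almost every fibre

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev and Frankowska proved an equality between the derivative and coderivative criteria for metric regularity of a mapping $F:\mathbb R^n\rightrightarrows\mathbb R^m$. Both of its sides involve all points of the graph near the reference point. We show that, for almost every $\bar y$, the derivative and regular coderivative quantities already have the same upper limit within the single set $F^{-1}(\bar y)$, at every point where the graph is locally closed and $F$ is metrically subregular. The domain may be any Banach space with separable dual, with tangents taken in the weak* sense, and the range any separable Banach space with a Gaussian measure of full support. If the range is finite dimensional, the common value is the subregularity modulus. Examples show that the restrictions are needed.

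## 1 Introduction

The subject of this paper is the equality

$$
\limsup_{\substack{(x,y)\to(\bar x,\bar y)\\ (x,y)\in\operatorname{gph}F}}\|DF(x|y)^{-1}\|^-=\|D^*F(\bar x|\bar y)^{-1}\|^+ . \tag{1}
$$

Dontchev and Frankowska [9, Theorem 1] gave a direct proof of it for mappings $F:\mathbb R^n\rightrightarrows\mathbb R^m$ whose graph is locally closed at $(\bar x,\bar y)$. The left side uses all the *fibres* $F^{-1}(y)$ with $y$ near $\bar y$. So does the right side, since the limiting coderivative $D^*F$ is an upper limit of regular coderivatives $\hat D^*F$. The first of our two theorems says that one fibre usually suffices.

Unless stated otherwise, $X$ is a Banach space with separable dual and $Y$ is a separable Banach space, both real and nonzero. The words "null" and "almost every" refer to a fixed centered Gaussian measure on $Y$ with full support. For $Y=\mathbb R^m$ they have their Lebesgue meaning. The derivatives are defined at the end of this section, and in finite dimensions they are the usual ones. Upper and lower limits in $x$ or $(x,y)$ take the reference point into account whenever it satisfies the indicated constraint.

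**Theorem 1.** *Let $F:X\rightrightarrows Y$ be a set-valued mapping. There is a null set $N\subset Y$ such that the following holds at every $(\bar x,\bar y)\in\operatorname{gph}F$ at which $\operatorname{gph}F$ is locally closed.*

*(a) If $\bar y\notin N$ and $F$ is metrically subregular at $\bar x$ for $\bar y$, then*

$$
\limsup_{\substack{x\to\bar x\\ x\in F^{-1}(\bar y)}}\|DF(x|\bar y)^{-1}\|^-
=\limsup_{\substack{x\to\bar x\\ x\in F^{-1}(\bar y)}}\|\hat D^*F(x|\bar y)^{-1}\|^+ . \tag{2}
$$

*The common value is at most $\operatorname{subreg}(F;\bar x|\bar y)$, and equals it if $\dim Y<\infty$.*

*(b) Without the two assumptions in (a),*

$$
\limsup_{\substack{(x,y)\to(\bar x,\bar y)\\ (x,y)\in\operatorname{gph}F}}\|DF(x|y)^{-1}\|^-
=\limsup_{\substack{(x,y)\to(\bar x,\bar y)\\ (x,y)\in\operatorname{gph}F}}\|\hat D^*F(x|y)^{-1}\|^+
=\operatorname{reg}(F;\bar x|\bar y). \tag{3}
$$

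*If this value is finite, both upper limits are unchanged when $y$ is required to avoid any given null set.*

Here the regularity modulus $\operatorname{reg}(F;\bar x|\bar y)$ is the infimum of those $\kappa>0$ for which

$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))$$

holds for all $(x,y)$ near $(\bar x,\bar y)$. The subregularity modulus $\operatorname{subreg}(F;\bar x|\bar y)$ is defined in the same way with $y=\bar y$ fixed. Metric regularity and metric subregularity mean that the respective modulus is finite.

Part (a) is the main result, and part (b) explains its relation to (1). In finite dimensions, passing to the limit in unit normals shows that the middle term of (3) is $\|D^*F(\bar x|\bar y)^{-1}\|^+$, so Theorem 1 contains (1). When its two sides are finite, (1) is the upper limit of the equalities (2), each of which concerns a single fibre.

Equality (2) also applies where (1) gives no finite value. For instance, let $F^{-1}$ be an increasing continuous function on $\mathbb R$ which is Lipschitz on no interval. Then (1) reads $\infty=\infty$ everywhere, whereas both sides of (2) equal the derivative of $F^{-1}$ almost everywhere.

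The derivative criterion goes back to Aubin; see [2]. Its exact form is due to Dontchev, Quincampoix and Zlateva [10]. For the coderivative criterion, including its versions in infinite dimensions, see Mordukhovich [17] and Ioffe [12]. Pang [18] extended both criteria to estimates by positively homogeneous mappings. All these results use a full neighborhood in the graph, and (3) is a variant of them.

Formulas for the subregularity modulus that use only points of the solution set are known under structural assumptions, such as convexity or subsmoothness; see Zheng and Ng [22, 23]. They also involve normal cones to the solution set. Theorem 1(a) assumes no such structure and excludes a null set of right sides instead. Suprema of coderivative norms over a fibre appear as the "talweg" in the work of Daniilidis and Drusvyatskiy [5] on definable mappings. Daniilidis and Quincampoix [6] proved Rademacher theorems for certain Lipschitz mappings with convex compact values, by showing that their graphical derivatives are convex processes. We do not require convexity of the values or of the derivatives.

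Our second theorem concerns the restrictions in Theorem 1(a). Write $\alpha(\bar x,\bar y)$ and $\beta(\bar x,\bar y)$ for the left and right sides of (2).

**Theorem 2.** *There are mappings with closed graph and the following properties. Except in (ii), they are metrically regular at every point of the graph.*

*(i) The limit along the fibre is needed. There is $F:\mathbb R^2\rightrightarrows\mathbb R$ such that every fibre $F^{-1}(y)$ contains a point $x$ with $\|\hat D^*F(x|y)^{-1}\|^+<\|DF(x|y)^{-1}\|^-$.*

*(ii) Subregularity is needed. There is $F:\mathbb R^2\rightrightarrows\mathbb R$ such that, for all but countably many $y$, the fibre is a single point $x$ and $0=\beta(x,y)<\alpha(x,y)<\infty$.*

*(iii) The exceptional set is needed. Let $\nu$ be a Radon measure on $\mathbb R^m$ which is not absolutely continuous. There is $F:\mathbb R\rightrightarrows\mathbb R^m$ such that (2) fails at some point of $F^{-1}(y)$ for every $y$ in a set of positive $\nu$-measure.*

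*(iv) Separability of $X^*$ is needed in the formula for the modulus. Let $X$ be any separable Banach space with nonseparable dual, and let $\hat D^*F$ be the Fréchet coderivative. There is $F:X\rightrightarrows\mathbb R$ such that every fibre $F^{-1}(y)$ contains a point $x$ with $0=\beta(x,y)<\operatorname{subreg}(F;x|y)$.*

*(v) Finite dimension of $Y$ is needed in that formula. If $\dim Y=\infty$, there is $F:\mathbb R\rightrightarrows Y$ such that $\alpha(0,y)=\beta(0,y)=0$ and $\operatorname{subreg}(F;0|y)=1$ for all $y$ in a subset of $F(0)$ of positive measure.*

We now fix notation. The closed ball of radius $r$ about $y$ is $\mathbb B_r(y)$, and $\operatorname{exc}(A,B)=\sup_{x\in A}d(x,B)$. A set is locally closed at one of its points if its intersection with some closed ball about that point is closed. The product $X\times Y$ carries the sum norm.

Let $(x,y)\in G\subset X\times Y$. The *tangent cone* $T_G(x,y)$ consists of the pairs $(u,v)\in X^{**}\times Y$ for which there are $t_i\downarrow0$, $u_i\in X$ and $v_i\in Y$ with

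$$(x+t_iu_i,\;y+t_iv_i)\in G,\qquad u_i\to u\ \text{weak}^*,\qquad \|v_i-v\|\to0 .$$

Its polar in $X^*\times Y^*$ is the *regular normal cone* $\hat N_G(x,y)$. Since $X^*$ is separable, every bounded sequence in $X$ has a subsequence converging weak* in $X^{**}$. If $\dim X<\infty$, then $T_G$ is the contingent cone. If $\dim Y<\infty$, extracting subsequences shows that $\hat N_G$ is the Fréchet normal cone.

The graphical derivative and the regular coderivative are given by

$$v\in DF(x|y)(u)\iff(u,v)\in T_{\operatorname{gph}F}(x,y),$$
$$p\in\hat D^*F(x|y)(q)\iff(p,-q)\in\hat N_{\operatorname{gph}F}(x,y).$$

For $v\in Y$ put

$$a_G(x,y;v)=\inf\{\|u\|:(u,v)\in T_G(x,y)\},$$
$$b_G(x,y;v)=\sup\{\langle q,v\rangle:(p,q)\in\hat N_G(x,y),\ \|p\|\le1\},$$

where $\inf\emptyset=\infty$. Polarity gives

$$0\le b_G(x,y;v)\le a_G(x,y;v). \tag{4}$$

The inner and outer norms used above are

$$\|DF(x|y)^{-1}\|^-=\sup_{\|v\|\le1}a_{\operatorname{gph}F}(x,y;v),\qquad
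\|\hat D^*F(x|y)^{-1}\|^+=\sup_{\|v\|\le1}b_{\operatorname{gph}F}(x,y;v).$$

We call a Lipschitz function $\Phi$ on $X\times Y$ *differentiable* at a point if its difference quotients converge to a continuous linear functional, uniformly for directions $(u,v)$ with $u$ in a bounded set and $v$ in a compact set. An example is $\varphi(x)+g(y)$, where $\varphi$ and $g$ are Lipschitz, $\varphi$ is Fréchet differentiable and $g$ is Gâteaux differentiable at the relevant points. If $\Phi$ is differentiable at $(x,y)$, the definitions give

$$\Phi\text{ attains its minimum over }G\text{ at }(x,y)\ \Longrightarrow\ -\nabla\Phi(x,y)\in\hat N_G(x,y). \tag{5}$$

We use four known facts.

**(F1)** For $0<\varepsilon<1$, there is a norm $|\cdot|_\varepsilon$ on $X$, Fréchet differentiable off the origin, with $(1-\varepsilon)\|\cdot\|\le|\cdot|_\varepsilon\le\|\cdot\|$. The space $Y$ has an equivalent norm which is Gâteaux differentiable off the origin [8, Sections II.3 and II.4].

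**(F2)** Let $G\subset X\times Y$ be nonempty and closed, let $\Phi$ be continuous and bounded below, and let $\varepsilon>0$. There is an everywhere differentiable $\varepsilon$-Lipschitz function $\psi$ with $|\psi|\le\varepsilon$ such that $\Phi+\psi$ attains its minimum over $G$. This is the Deville–Godefroy–Zizler principle [20, Theorem 4.10]. The required bump function is supplied by (F1).

**(F3)** A real Lipschitz function on an open subset of $Y$ is Gâteaux differentiable almost everywhere [19].

**(F4)** There is a dense subspace $Y_0\subset Y$ such that, for each $v\in Y_0$, a Borel set $A$ is null if and only if $\{s\in\mathbb R:y+sv\in A\}$ is Lebesgue null for almost every $y$. Indeed, translations by elements of the Cameron–Martin space preserve null sets and this space is dense [3], so Fubini's theorem applies.

## 2 Proof of Theorem 1

We derive the theorem from the following global statement, which is proved afterwards.

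**Lemma 1.** *Let $G\subset X\times Y$ be closed, suppose that all the sets $S(y)=\{x:(x,y)\in G\}$ are nonempty, and let $k>0$. Put*

$$E=\{y\in Y:\operatorname{exc}(S(y'),S(y))\le k\|y'-y\|\ \text{ for all }y'\in Y\}.$$

*For almost every $y\in E$ there is a function $h:Y\to[0,\infty)$ with the following properties.*

*(i) For every $v\in Y$,*
$$\sup_{x\in S(y)}a_G(x,y;v)=\sup_{x\in S(y)}b_G(x,y;v)=h(v).$$

*(ii) For every $v\in Y$ there are $v_t\to v$ as $t\downarrow0$ such that, uniformly in $z\in X$,*
$$d(z,S(y+tv_t))\le d(z,S(y))+t\,h(v)+o(t).$$

*(iii) We have*
$$\sup_{\|v\|\le1}h(v)\le c(y):=\limsup_{y'\to y,\ y'\ne y}\frac{\operatorname{exc}(S(y'),S(y))}{\|y'-y\|},$$
*with equality if $\dim Y<\infty$.*

*Proof (of Theorem 1).* **Localization.** Call a pair consisting of an open ball $U\subset X$ and a closed ball $V\subset Y$ *admissible* if $\operatorname{gph}F\cap(\operatorname{cl}U\times V)$ is closed. For such a pair set

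$$G=\big(\operatorname{gph}F\cap(\operatorname{cl}U\times V)\big)\cup\big((X\setminus U)\times Y\big).$$

This set is closed and has nonempty fibres, with $S(y)=F^{-1}(y)\cup(X\setminus U)$ for $y\in V$. On $U\times\operatorname{int}V$ it coincides with $\operatorname{gph}F$. If $x\notin U$, then $(0,v)\in T_G(x,y)$ for all $y$ and $v$, so $a_G=b_G=0$ there.

Let $\bar x\in U\cap F^{-1}(\bar y)$, $\mathbb B_\delta(\bar y)\subset V$ and $\lambda>0$. Consider the inequality

$$\operatorname{exc}(S(y'),S(y))\le\lambda\|y'-y\|\quad\text{for all }y'\in\mathbb B_\delta(\bar y). \tag{6}$$

We will use the following observation.

**(L)** *If (6) holds for all $y\in\mathbb B_\delta(\bar y)$, then $\operatorname{reg}(F;\bar x|\bar y)\le\lambda$. If it holds for $y=\bar y$, then $\operatorname{subreg}(F;\bar x|\bar y)\le\lambda$.*

Indeed, if $y$ satisfies (6), then $d(x,S(y))\le\|x-\bar x\|+\lambda\|y-\bar y\|$. For $(x,y)$ close to $(\bar x,\bar y)$, this is smaller than both $d(x,X\setminus U)$ and $\lambda\delta/2$. In particular, $d(x,S(y))=d(x,F^{-1}(y))$. For every $y'\in F(x)$ this distance is at most $\lambda\|y'-y\|$. This follows from (6) if $y'\in\mathbb B_\delta(\bar y)$, and from $\|y'-y\|\ge\delta/2$ otherwise.

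**Part (a).** Restrict $U$ and $V$ to balls with rational radii and centers in fixed countable dense sets. Let $N$ be the union of the exceptional sets of Lemma 1 over all such admissible pairs and all positive integers $k$. Then $N$ is null.

Let $(\bar x,\bar y)$ be as in (a), and let $\kappa>\operatorname{subreg}(F;\bar x|\bar y)$. Fix a sufficiently small $V$ with $\bar y\in\operatorname{int}V$. For every sufficiently small $U\ni\bar x$, the pair $(U,V)$ is admissible and

$$d(x,F^{-1}(\bar y))\le\kappa\, d(\bar y,F(x))\quad\text{for all }x\in U.$$

It follows that $\operatorname{exc}(S(y'),S(\bar y))\le\kappa\|y'-\bar y\|$ for all $y'\in Y$. Thus $\bar y\in E$ for $k\ge\kappa$, and $c(\bar y)\le\kappa$. Since $\bar y\notin N$, Lemma 1(i) gives

$$\sup_{x\in F^{-1}(\bar y)\cap U}a_{\operatorname{gph}F}(x,\bar y;v)=\sup_{x\in F^{-1}(\bar y)\cap U}b_{\operatorname{gph}F}(x,\bar y;v)\quad\text{for all }v\in Y. \tag{7}$$

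Taking the supremum over $\|v\|\le1$ and using Lemma 1(iii), we obtain

$$\gamma_U:=\sup_{x\in F^{-1}(\bar y)\cap U}\|DF(x|\bar y)^{-1}\|^-=\sup_{x\in F^{-1}(\bar y)\cap U}\|\hat D^*F(x|\bar y)^{-1}\|^+\le\kappa .$$

Shrinking $U$ to $\bar x$ proves (2). Since $\kappa$ was arbitrary, the common value is at most the subregularity modulus.

If $\dim Y<\infty$, then $\gamma_U=c(\bar y)$. For each $\lambda>\gamma_U$, inequality (6) therefore holds with $y=\bar y$ and some $\delta>0$. By (L), $\operatorname{subreg}(F;\bar x|\bar y)\le\gamma_U$ for all small $U$. This proves (a).

**Part (b).** Denote the two upper limits in (3) by $A$ and $B$, and the regularity modulus by $R$. By (4), $B\le A$. If $\kappa>R$, then at all points $(x,y)$ of the graph near $(\bar x,\bar y)$ we have $d(x,F^{-1}(y+tv))\le\kappa t\|v\|$ for small $t>0$. A weak* limit of difference quotients gives $a_{\operatorname{gph}F}(x,y;v)\le\kappa\|v\|$. Hence $B\le A\le R$.

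Next we show that $B<\infty$ implies $R<\infty$, by the usual variational argument (compare [12, Section 5.4]). This assertion is invariant under renorming, so for its proof we use the smooth norms of (F1). Choose an admissible pair $U\ni\bar x$, $V=\mathbb B_{4\delta}(\bar y)$ and a constant $\kappa>0$ such that

$$\|q\|\le\kappa\|p\|\quad\text{whenever }(x,y)\in G,\ y\in\operatorname{int}V,\ (p,q)\in\hat N_G(x,y). \tag{8}$$

Let $\lambda>\kappa$, $y_0,y_1\in\mathbb B_\delta(\bar y)$ and $x_0\in S(y_0)$. Apply (F2) to

$$\Phi(x,y)=\big(\|x-x_0\|^2+\varepsilon^2\big)^{1/2}+\lambda\|y-y_1\|.$$

Comparing the resulting minimizer $(x,y)\in G$ with $(x_0,y_0)$ gives

$$\|x-x_0\|+\lambda\|y-y_1\|\le\lambda\|y_0-y_1\|+3\varepsilon .$$

Thus $y\in\operatorname{int}V$ for small $\varepsilon$. If $y\neq y_1$, then (5) produces a normal $(p,q)$ with $\|p\|\le1+\varepsilon$ and $\|q\|\ge\lambda-\varepsilon$. For small $\varepsilon$ this contradicts (8), so $y=y_1$. Letting $\varepsilon\to0$ gives $d(x_0,S(y_1))\le\lambda\|y_0-y_1\|$, and (L) yields $R<\infty$. In particular, (3) holds if $R=\infty$.

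Finally, return to the original norms, suppose $R<\infty$, and let $N'$ be null. By regularity, points of the graph with $y\notin N'$ come arbitrarily close to $(\bar x,\bar y)$. Let $A'$ and $B'$ be the upper limits restricted to these points. Since $B'\le A'\le A$ and $B'\le B$, it remains to prove $R\le B'$.

Let $\kappa>B'$ and $k>R$. Choose an admissible pair centered at $(\bar x,\bar y)$ so small that the regularity inequality holds on $U\times V$ with constant $k$, and

$$\|\hat D^*F(x|y)^{-1}\|^+\le\kappa\quad\text{for }(x,y)\in\operatorname{gph}F\cap(U\times V),\ y\notin N'.$$

Then $V\subset E$, so each function $f_z=d(z,S(\cdot))$ is Lipschitz on $V$. By Lemma 1(i), (ii) and (F3), $\|\nabla f_z\|\le\kappa$ almost everywhere in $\operatorname{int}V$.

For $v\in Y_0$, (F4) and integration along segments give $f_z(y+v)-f_z(y)\le\kappa\|v\|$ for almost every $y$ with $y,y+v\in\operatorname{int}V$. By density and continuity, $f_z$ is $\kappa$-Lipschitz on $V$. Taking $z\in S(y')$ gives (6) with $\lambda=\kappa$ for all $y\in V$. Now (L) gives $R\le\kappa$, as required. ∎

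Two further lemmas are needed for Lemma 1. The first replaces the existence of nearest points, and can be skipped when $\dim X<\infty$. Its proof adapts the method of successive smooth perturbations of Borwein and Preiss [4] and Deville, Godefroy and Zizler [8]. For simultaneous minimization of a convergent sequence of functions, see [21].

**Lemma 2.** *In the setting of Lemma 1, let $Q\subset E$ be nonempty and compact, let $\varphi:X\to[0,\infty)$ be Lipschitz, and let $\varepsilon>0$. There is a Fréchet differentiable $\varepsilon$-Lipschitz function $\psi:X\to[0,\varepsilon]$ such that $\varphi+\psi$ attains its minimum over $S(y)$ for every $y\in Q$.*

*Proof.* For an $L$-Lipschitz function $\theta\ge0$, put $m_\theta(y)=\inf_{S(y)}\theta$. This function is $kL$-Lipschitz on $Q$. Given $r,\delta>0$, there is a finite set $P\subset X$ such that

$$\text{for every }y\in Q,\text{ some }x\in S(y)\text{ satisfies }d(x,P)\le r\text{ and }\theta(x)\le m_\theta(y)+\delta/3. \tag{9}$$

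To see this, take a finite $\eta$-net $\{y_l\}$ of $Q$, and let $P$ consist of points $x_l\in S(y_l)$ with $\theta(x_l)\le m_\theta(y_l)+\eta$. If $y\in Q$ and $\|y-y_l\|\le\eta$, then $S(y)$ contains a point within $(k+1)\eta$ of $x_l$. For small $\eta$ this point satisfies (9).

With $|\cdot|=|\cdot|_{1/2}$ from (F1), set

$$\sigma(x)=-\tau\log\sum_{w\in P}\exp\Big(-\tau^{-1}\big(|x-w|^2+\tau^2\big)^{1/2}\Big).$$

This function is Fréchet differentiable, and its derivative is a convex combination of functionals of norm at most one. For small $\tau>0$,

$$\tfrac12d(x,P)-r\le\sigma(x)\le d(x,P)+r.$$

Let $\omega:\mathbb R\to[0,1]$ be a $2$-Lipschitz $C^1$ function equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Then $\chi=\omega(\sigma/r)$ is Fréchet differentiable and $(2/r)$-Lipschitz. It vanishes where $d(x,P)\le r$ and equals one where $d(x,P)\ge8r$.

Put $\theta_0=\varphi$, $r_i=2^{-i}$ and $\delta_i=\varepsilon8^{-i}$. For $i\ge1$, construct $P_i$ and $\chi_i$ from $\theta_{i-1},r_i,\delta_i$, and set $\theta_i=\theta_{i-1}+\delta_i\chi_i$. The series $\psi=\sum_i\delta_i\chi_i$ and the series of its derivatives converge uniformly. Thus $\psi$ is Fréchet differentiable and satisfies the stated bounds.

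Fix $y\in Q$ and $i\ge1$. Evaluating at the point given by (9) at step $i$, we find

$$\inf_{S(y)}(\varphi+\psi)\le m_{\theta_{i-1}}(y)+\delta_i/3+\delta_i/7 .$$

On the other hand, $(\varphi+\psi)(x)\ge m_{\theta_{i-1}}(y)+\delta_i$ whenever $x\in S(y)$ and $d(x,P_i)\ge8r_i$. Hence a minimizing sequence for $\varphi+\psi$ on $S(y)$ eventually lies within $8r_i$ of the finite set $P_i$. This holds for every $i$, so the sequence is totally bounded. Any of its cluster points is a minimizer. ∎

The next lemma is a one-sided form of the argument behind metric differentiability, due to Kirchheim [13] and Ambrosio and Kirchheim [1]. See Duda [11] for separable Banach domains.

**Lemma 3.** *Let $g_j:Y\to\mathbb R$, $j=0,1,\dots$, be $k$-Lipschitz. For almost every $y$, all $g_j$ are Gâteaux differentiable at $y$ and*

$$\lim_{t\downarrow0}\ \sup_j\frac{g_j(y+tv)-g_j(y)}t=\sup_j\langle\nabla g_j(y),v\rangle\quad\text{for all }v\in Y. \tag{10}$$

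*Proof.* By (F3), all $g_j$ are Gâteaux differentiable on a Borel set $\Omega$ of full measure. Let $H(y,v)$ be the right side of (10) for $y\in\Omega$, and zero otherwise.

Fix $v\in Y_0$. The function $H(\cdot,v)$ is bounded and Borel. By Lebesgue's differentiation theorem, the Borel set of points $y$ where

$$\lim_{t\downarrow0}\frac1t\int_0^tH(y+sv,v)\,ds=H(y,v)$$

fails meets each line parallel to $v$ in a Lebesgue null set. By (F4) it is null. Also by (F4), almost every $y$ satisfies $y+sv\in\Omega$ for almost all $s$. For such $y$,

$$\sup_j\big(g_j(y+tv)-g_j(y)\big)\le\int_0^tH(y+sv,v)\,ds .$$

Thus the upper limit of the supremum of quotients in (10) is at most $H(y,v)$ almost everywhere. Considering each $j$ separately shows that the lower limit is at least $H(y,v)$.

Outside one null set, (10) therefore holds for all $v$ in a countable dense subset of $Y_0$. It extends to every $v$, because the suprema on both sides are $k$-Lipschitz in $v$. ∎

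*Proof (of Lemma 1).* First we check that $E$ is closed. Let $y_i\in E$ converge to $y$, let $x\in S(y')$, and let $\varepsilon>0$. Passing to a subsequence, assume that $\|y_1-y\|+\sum_i\|y_{i+1}-y_i\|<\varepsilon$. Choose successively $x_i\in S(y_i)$ with

$$\|x_1-x\|\le k\|y_1-y'\|+\varepsilon,\qquad \|x_{i+1}-x_i\|\le k\|y_{i+1}-y_i\|+2^{-i}\varepsilon .$$

Since $G$ is closed, this Cauchy sequence converges to a point of $S(y)$. The limit lies within $k\|y-y'\|+(k+2)\varepsilon$ of $x$, which proves $y\in E$.

By inner regularity, $E$ is a countable union of compact sets and a null set. It suffices to prove the lemma at almost every point of a nonempty compact set $Q\subset E$.

**Test functions.** For $z$ in a countable dense subset of $X$ and $\varepsilon\in\{\frac12,\frac13,\dots\}$, apply Lemma 2, with this $\varepsilon$, to the function

$$x\mapsto(1-\varepsilon)\big(|x-z|_\varepsilon^2+\varepsilon^2\big)^{1/2}.$$

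The perturbed function $\varphi_{z,\varepsilon}$ is Fréchet differentiable and $1$-Lipschitz. It attains its minimum over each $S(y)$, $y\in Q$, and satisfies

$$(1-\varepsilon)^2\|x-z\|\le\varphi_{z,\varepsilon}(x)\le\|x-z\|+2\varepsilon. \tag{11}$$

Enumerate these functions as $\varphi_1,\varphi_2,\dots$, and add $\varphi_0=0$. Put $m_j(y)=\inf_{S(y)}\varphi_j$. For $y\in Q$ and $y'\in Y$,

$$m_j(y)-m_j(y')\le\operatorname{exc}(S(y'),S(y))\le k\|y'-y\|. \tag{12}$$

The functions $m_j$ need not be continuous. As in Malý's proof of Stepanov's theorem [16], we pass to Lipschitz minorants:

$$g_j(y')=\sup_{y\in Q}\big(m_j(y)-k\|y'-y\|\big).$$

By (12), $g_j$ is finite and $k$-Lipschitz, $g_j\le m_j$ on $Y$, and $g_j=m_j$ on $Q$. Letting $\varepsilon\to0$ in (11) and using density in $z$, we get

$$d(z,S(y'))-d(z,S(y))\le\sup_j\big(g_j(y')-g_j(y)\big)\quad\text{for all }y,y'\in Q,\ z\in X. \tag{13}$$

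Fix $y\in Q$ at which the conclusion of Lemma 3 holds for both $(g_j)$ and $(-g_j)$. Define

$$h(v)=\sup_j\langle\nabla g_j(y),v\rangle .$$

The function $g_0=-k\,d(\cdot,Q)$ has a maximum at $y$, so $\nabla g_0(y)=0$. Consequently $h\ge0$ and $d(y+tv,Q)=o(t)$. For each $v$ we can therefore choose $v_t\to v$ with $y+tv_t\in Q$.

**Proof of (ii).** Apply (13) with $y'=y+tv_t$. Replacing $v_t$ by $v$ changes its right side by at most $kt\|v_t-v\|=o(t)$. Now use (10).

**Proof of (i).** Let $x\in S(y)$. By (ii) with $z=x$, there are $u_t\in X$ with

$$x+tu_t\in S(y+tv_t),\qquad\|u_t\|\le h(v)+o(1).$$

A weak* limit along a sequence $t_i\downarrow0$ shows that $a_G(x,y;v)\le h(v)$.

For the reverse estimate, let $x_j$ minimize $\varphi_j$ over $S(y)$. For all $(x',y')\in G$,

$$\varphi_j(x')-g_j(y')\ge m_j(y')-g_j(y')\ge0,$$

with equality at $(x_j,y)$. By (5),

$$\big(-\nabla\varphi_j(x_j),\,\nabla g_j(y)\big)\in\hat N_G(x_j,y).$$

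Since $\|\nabla\varphi_j(x_j)\|\le1$, we have $b_G(x_j,y;v)\ge\langle\nabla g_j(y),v\rangle$. Together with (4), this gives

$$h(v)\le\sup_{x\in S(y)}b_G(x,y;v)\le\sup_{x\in S(y)}a_G(x,y;v)\le h(v).$$

**Proof of (iii).** Let $\gamma=\sup_{\|v\|\le1}h(v)=\sup_j\|\nabla g_j(y)\|$. The first inequality in (12), with $y'=y+tv_t\in Q$, gives $-\langle\nabla g_j(y),v\rangle\le c(y)\|v\|$ for all $j$ and $v$. Hence $\gamma\le c(y)$.

Suppose that $\dim Y<\infty$. The difference quotients considered above are equi-Lipschitz in $v$, so their convergence is uniform on the unit sphere. In particular, $d(y',Q)=o(\|y'-y\|)$. Moreover, (10) for the functions $-g_j$ gives

$$\sup_j\big(g_j(y)-g_j(y'')\big)\le\gamma\|y''-y\|+o(\|y''-y\|).$$

For $y''\in Q$, the left side is at least $\operatorname{exc}(S(y''),S(y))$, by (13) with $z\in S(y'')$. Given $y'$ near $y$, let $y''$ be a nearest point to $y'$ in $Q$. As $y''\in E$,

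$$
\begin{aligned}
\operatorname{exc}(S(y'),S(y))&\le k\|y'-y''\|+\operatorname{exc}(S(y''),S(y))\\
&\le\gamma\|y'-y\|+o(\|y'-y\|).
\end{aligned}
$$

Thus $c(y)\le\gamma$. ∎

We close the section with two consequences. Let $\tilde DF(x|y)$ be the convexified derivative, whose graph is the closed convex hull of $T_{\operatorname{gph}F}(x,y)$. The first consequence is a version of [9, Corollary 1] on a single fibre.

**Corollary 1.** *Under the assumptions of Theorem 1(a), equality (2) also holds with $\tilde DF$ in place of $DF$. Moreover, for every $v\in Y$,*

$$\limsup_{\substack{x\to\bar x\\ x\in F^{-1}(\bar y)}}d\big(0,DF(x|\bar y)^{-1}(v)\big)=\limsup_{\substack{x\to\bar x\\ x\in F^{-1}(\bar y)}}d\big(0,\tilde DF(x|\bar y)^{-1}(v)\big).$$

*Proof.* A cone and its closed convex hull have the same polar. Hence $d(0,\tilde DF(x|\bar y)^{-1}(v))$ lies between $b_{\operatorname{gph}F}(x,\bar y;v)$ and $a_{\operatorname{gph}F}(x,\bar y;v)$. Apply (7). ∎

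The second consequence concerns error bounds. The familiar estimate of the error bound modulus by subgradients at points with $f(x)>r$ can be strict for nonconvex functions; see [15]. At almost every level, the Fréchet subdifferential $\hat\partial f$ on the level set itself gives the exact value whenever an error bound holds.

**Corollary 2.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. For almost every $r\in\mathbb R$ and every $\bar x$ with $f(\bar x)=r$,*

$$\liminf_{\substack{x\to\bar x\\ f(x)>r}}\frac{f(x)-r}{d(x,\{f\le r\})}=\liminf_{\substack{x\to\bar x\\ f(x)=r}}d(0,\hat\partial f(x)),$$

*provided that the left side is positive.*

*Proof.* Let $\operatorname{gph}F$ be the epigraph of $f$. The left side is $1/\operatorname{subreg}(F;\bar x|r)$. If $f(x)<r$, both $(0,1)$ and $(0,-1)$ are tangent at $(x,r)$, so $\|\hat D^*F(x|r)^{-1}\|^+=0$.

If $f(x)=r$, the normals with nonzero second component are the positive multiples of $(p,-1)$ with $p\in\hat\partial f(x)$. Thus $\|\hat D^*F(x|r)^{-1}\|^+=1/d(0,\hat\partial f(x))$. Apply Theorem 1(a). ∎

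## 3 Proof of Theorem 2

In (i), (iii) and (v), the inverse of the mapping constructed is Lipschitz in the Hausdorff distance, so the mapping is metrically regular.

**(i)** Let $e=(1,0)$ and $W=\{x\in\mathbb R^2:|x_1|=|x_2|\}$. Define $F^{-1}(y)=ye+W$. The graph $\Gamma$ of $F$ is the union of two planes meeting in the line $\mathbb R(e,1)$. At $(ye,y)$ its tangent cone is $\Gamma$, whose polar is $\{0\}$. Therefore

$$\|\hat D^*F(ye|y)^{-1}\|^+=0,\qquad\|DF(ye|y)^{-1}\|^-=d(0,e+W)=1/\sqrt2 .$$

**(ii)** Let $\operatorname{gph}F$ consist of the line $\mathbb R(e,1)$ and the points

$$(se+w/i,\ s),\qquad i=1,2,\dots,\quad s\in2^{-i}\mathbb Z,\quad w\in\{-1,1\}^2 .$$

These points accumulate only on the line, so the graph is closed. If $y$ is not a dyadic rational, then $F^{-1}(y)=\{ye\}$.

The tangent cone at $(ye,y)$ is contained in $\Gamma$ and contains $\pm(e,1)$. Hence $1/\sqrt2\le\alpha(ye,y)\le1$. Choose $s_i\in2^{-i}\mathbb Z$ with $|s_i-y|\le2^{-i}$. Then

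$$i\big[(s_ie+w/i,\ s_i)-(ye,y)\big]\to(w,0),$$

so all four vectors $(w,0)$ are tangent. Together with $\pm(e,1)$ they positively span $\mathbb R^3$. Thus $\beta(ye,y)=0$.

**(iii)** De Philippis and Rindler [7, Theorem 1.14] proved that a Radon measure on $\mathbb R^m$ is absolutely continuous if every real Lipschitz function is differentiable almost everywhere with respect to it. Hence there is a $1$-Lipschitz function $f$ whose set $Z$ of points of nondifferentiability has $\nu(Z)>0$. Let $e_1$ be the first basis vector, and put

$$g(y)=f(y)+2\langle e_1,y\rangle,\qquad F^{-1}(y)=[g(y),\,g(y)+1].$$

A tangent $(u,e_1)$ at the lower endpoint satisfies $u\ge1$. A tangent $(u,-e_1)$ at the upper endpoint satisfies $u\le-1$. Thus $\alpha\ge1$ at both endpoints. All other points of the fibre are interior to the graph and have trivial normal cones.

Suppose that $(p,q)\ne0$ is a regular normal at $(g(y),y)$. Since $(1,0)$ is tangent, $p\le0$. Also,

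$$p\,(g(y')-g(y))+\langle q,y'-y\rangle\le o(\|y'-y\|).$$

This excludes $p=0$, and shows that $q/|p|$ is a Fréchet subgradient of $g$ at $y$. Likewise, a nonzero normal at the upper endpoint gives a Fréchet supergradient. A function having both is differentiable at $y$. Consequently, for every $y\in Z$, we have $\beta=0$ at one of the two endpoints.

**(iv)** By the theorem of Leach and Whitfield [14], $X$ has an equivalent norm $\rho$ which is nowhere Fréchet differentiable. Scale it so that $\rho\le\|\cdot\|$. Choose a unit vector $e$ and $\ell\in X^*$ with $\ell(e)=\|\ell\|=2$. Set

$$f=\ell-\rho,\qquad F(x)=[f(x),\infty).$$

Then $f$ is $3$-Lipschitz, and $f(x+te)\ge f(x)+t$ for all $x\in X$ and $t\ge0$. It follows that $f$ is onto $\mathbb R$ and

$$\tfrac13\,d(y,F(x))\le d(x,F^{-1}(y))\le d(y,F(x)).$$

Thus $F$ is metrically regular. If $f(\bar x)=y$, testing at the points $\bar x+te$ gives $\operatorname{subreg}(F;\bar x|y)\ge1/3$.

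As in (iii), a nonzero Fréchet normal to the graph would yield a Fréchet subgradient of $f$, and hence a Fréchet supergradient of $\rho$. Since $\rho$ is convex and continuous, it would be Fréchet differentiable at that point. Therefore all Fréchet normal cones to the graph are trivial, and $\beta=0$ everywhere.

**(v)** Take a compact set $Q\subset Y$ of positive measure, and define $F^{-1}(y)=\{d(y,Q)\}$. By (F3), at almost every $y\in Q$ the function $d(\cdot,Q)$ is Gâteaux differentiable, necessarily with derivative zero. For such $y$, every $(0,v)$ is tangent to the graph at $(0,y)$. Hence $\alpha(0,y)=\beta(0,y)=0$.

Since $d(\cdot,Q)$ is $1$-Lipschitz, $\operatorname{subreg}(F;0|y)\le1$. Given $t>0$ and $0<\eta<1/2$, compactness provides a finite-dimensional subspace $M$ such that $Q-y\subset M+\mathbb B_{\eta t}(0)$. By Riesz's lemma there is a unit vector $v$ with $d(v,M)\ge1-\eta$. The number $x=d(y+tv,Q)$ then satisfies

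$$(1-2\eta)t\le x=d(x,F^{-1}(y))\le t,\qquad d(y,F(x))\le t .$$

Letting $t$ and $\eta$ tend to zero gives $\operatorname{subreg}(F;0|y)=1$. ∎
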